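\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\def\B{{\mathbb B}}
\def\E{{\mathcal E}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\bu{{\bf u}}
\def\ba{{\bf a}}
\def\eps{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\bf The Approximation Exponent of a Penalty Function\\ for Binary Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.3cm}

\begin{abstract}
\noindent Penalty methods for binary integer programming follow local minimizers while the weight of a penalty function $g$ grows. Exact penalty theorems say neither how good the final binary point is nor which $g$ should be used. We answer both questions for binary quadratic programs, written as weighted systems of two-variable equations. If the optimum violates a fraction $\eps$ of the equations, the worst-case output violates a fraction $\eps^{\kappa(g)+o(1)}$, where $\kappa(g)$ is given by a one-dimensional variational formula. We prove that $\kappa(g)\le1/2$, the exponent of semidefinite programming, and that up to scaling exactly one penalty attains it: the square of the Gaussian isoperimetric function. This penalty is not exact. For every exact penalty, the proximal gradient method itself has an exponent below $1/2$, however slowly the weight grows. For the classical penalty $x(1-x)$ its exponent is exactly $0.4392\ldots$, the square of the Laplace limit.

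\vspace{0.3cm}
\noindent{\bf Keywords:} binary quadratic programming, penalty continuation, approximation exponent, Gaussian isoperimetric function, proximal gradient method
\end{abstract}

\section{Introduction}
We study the binary quadratic program
\begin{equation}\label{BQP}\tag{BQP}
f^*:=\min_{\x\in\{0,1\}^n} f(\x),\qquad f(\x):=\sum_{e}w_e(\alpha_e-\beta_e)^2 .
\end{equation}
Each of the finitely many \emph{terms} $e$ has a weight $w_e>0$, and $(\alpha_e,\beta_e)$ is $(x_i,x_j)$ or $(x_i,1-x_j)$ for some $1\le i\le n$ and $0\le j\le n$. Here $x_0:=1$ is a constant. The weights sum to one, so at a binary point $f$ is the weighted fraction of violated equations. Every quadratic function on $\{0,1\}^n$ has this form up to a positive factor and an additive constant. For Max-Cut, $f$ is the fraction of uncut edges.

Given a function $g$ that vanishes at $0$ and $1$ and is positive in between, the penalty model is
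\begin{equation}\label{model}
\min_{\x\in\B}~F(\x;\lambda):=f(\x)+\lambda p(\x),\qquad p(\x):=\sum_{i=1}^n d_i\,g(x_i),\qquad \B:=[0,1]^n .
\end{equation}
The \emph{degree} $d_i>0$ is the total weight of the occurrences of $x_i$. On \emph{regular} instances, where all degrees are equal, $p$ is a multiple of the usual penalty $\sum_ig(x_i)$. A continuation method starts from the convex problem at $\lambda=0$, raises $\lambda$ slowly, and reoptimizes locally after each increase. We determine how the quality of its output depends on $g$.

\subsection{Related work}
The exactness of $g(t)=t(1-t)$ goes back to Raghavachari \cite{Rag}. This penalty underlies the methods of \cite{MN,SM}, and the $\ell_q$-box formulation \cite{WG} leads to $1-|2t-1|^q$. Our starting point is the paper of Li and Zhou \cite{LZ}. They propose the piecewise cubic $1-\max\{t,1-t\}^3$ and a proximal continuation method, APPA, and report very good solutions in experiments. They argue that the corner at $t=1/2$ is an advantage because it removes fractional local minimizers; see \cite{ZLZL} for a general class of such sharp-peak penalties. This theory concerns global minimizers and convergence to stationary points. It does not bound the objective value at the output, since for these penalties \emph{every} binary point is a local minimizer once $\lambda$ is large.

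The quartic $t^2(1-t)^2$ plays the same role in analog Ising machines and in Ginzburg--Landau methods for Max-Cut \cite{KvG}. Such models have been studied on random instances \cite{YMG}, by numerical continuation \cite{LVV}, and through their local minima \cite{BMC}. We know of no earlier work that determines the worst-case error of any of these penalties.

The benchmark is semidefinite programming. It finds a binary point with $f=O(\sqrt{f^*})$ \cite{GW}, as does recursive spectral partitioning \cite{Tre,Soto}. Improving on this order is Unique-Games-hard \cite{KKMO}.

We borrow several ideas. Testing stability with functions of the solution, in order to compare potential and Dirichlet energy, is a known technique for the Allen--Cahn equation; see \cite{CCS,LLW}. The identity $II''=-1$ for the Gaussian isoperimetric function $I$ is central in \cite{BL}. Our uniqueness theorem is a nonlinear analogue of the uniqueness of the Gaussian kernel in scale-space filtering \cite{BWBD}. The hard instances of Section \ref{sec:alg} use the principle that a front in a bistable medium advances into the phase of higher energy \cite{FM}.

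\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.15}
\caption{The worst-case error is $\eps^{\kappa(g)+o(1)}$ when $f^*\le\eps$. Larger exponents are better.}\label{tab}
\begin{tabular}{lllll}\hline
Penalty & References & $g(t)$ & Exact & $\kappa(g)$\\\hline
$\ell_q$ box, $q=1$ or $q>2$ & \cite{WG} & $1-|2t-1|^q$ & yes & $0$\\
Piecewise cubic & \cite{LZ} & $1-\max\{t,1-t\}^3$ & yes & in $[1/4,3/10]$\\
Quadratic & \cite{Rag,MN,SM} & $t(1-t)$ & yes & $0.4392\ldots$\\
Quartic & \cite{KvG,YMG} & $t^2(1-t)^2$ & no & $<1/2$\\
Gaussian isoperimetric & Theorem \ref{thm:unique} & $I(t)^2$ & no & $1/2$\\\hline
\end{tabular}
\end{table}

\subsection{Contribution and organization}
\textit{1) The exponent of every penalty.} For each penalty $g$ we define a number $\kappa(g)$ by a variational problem on $[0,1]$. Continuation with any descending local solver returns a point with $f=O(\eps^{\kappa(g)})$ whenever $f^*\le\eps$. No larger exponent holds for all such solvers (Theorem \ref{thm:exponent}). Table \ref{tab} gives examples.

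\textit{2) A unique optimal penalty.} Always $\kappa(g)\le1/2$, with equality if and only if $g$ is a multiple of $I^2$ (Theorem \ref{thm:unique}). Every other penalty, including every exact or sharp-peak one, loses a power of $1/\eps$ against semidefinite programming.

\textit{3) The loss is incurred by the algorithm in use.} The lower bound in 1) lets an adversary choose among local minimizers. For every exact penalty we also construct regular instances on which \emph{every} sufficiently slow run of the proximal gradient method loses a power of $1/\eps$ (Theorem \ref{thm:forced}). For $t(1-t)$ the upper and lower exponents coincide (Theorem \ref{thm:quadratic}).

After the preliminaries, Section \ref{sec:theory} proves 1) and 2), and Section \ref{sec:alg} proves 3). Section \ref{sec:examples} computes the entries of Table \ref{tab}, and Section \ref{sec:end} states what remains open.

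\subsection{Preliminaries}
Functions and measures on $[0,1]$ are called even or odd with respect to $t\mapsto1-t$. We write $H^1_0$ for the absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square integrable derivative. With $\Phi$ the standard normal distribution function, the Gaussian isoperimetric function is $I:=\Phi'\circ\Phi^{-1}$, where $I(0)=I(1)=0$. It satisfies $I'=-\Phi^{-1}$ and $II''=-1$.

A \emph{penalty} is a continuous even function $g$ on $[0,1]$ such that $g(0)=0$, the restriction of $g$ to $(0,1/2]$ is $C^2$, and $g'>0$ on $(0,1/2)$. It has a \emph{corner} if $g'(1/2-)>0$. Let $\Omega:=(0,1)\setminus\{1/2\}$ in that case and $\Omega:=(0,1)$ otherwise, so that $g\in C^2(\Omega)$. We call $g$ \emph{exact} if $g'$ has a finite positive limit at $0$. Then $g(t)\ge c\min\{t,1-t\}$ for some $c>0$, so \eqref{model} and \eqref{BQP} have the same global minimizers for large $\lambda$.

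A point $\x\in\B$ is \emph{stable} at $\lambda>0$ if its non-binary coordinates lie in $\Omega$ and, with respect to these coordinates, $F(\cdot;\lambda)$ has zero gradient and positive semidefinite Hessian. Every local minimizer is stable, since a minimum cannot occur at a concave corner.

\begin{definition}\label{def:cont}
Fix a final parameter $\Lambda>0$. A \emph{schedule of mesh $\delta$} is a sequence $0=\lambda_0<\dots<\lambda_T=\Lambda$ with gaps at most $\delta$. A \emph{continuation sequence} consists of a minimizer $\x^0$ of $f$ on $\B$ and points $\x^1,\dots,\x^T$ such that
\[
\x^k\text{ is stable at }\lambda_k,\qquad F(\x^k;\lambda_k)\le F(\x^{k-1};\lambda_k).
\]
Its \emph{output} $\widehat\x$ is a binary point nearest to $\x^T$.
\end{definition}

Scaling all weights by one factor does not affect this definition, so we construct instances first and normalize afterwards. A \emph{loop} $(x_i-x_i)^2$ is allowed as a term; it only raises $d_i$. A \emph{string} is a function
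\begin{equation}\label{string}
H(y_0,\dots,y_{m+1};\lambda)=\sum_{j=0}^{m}c_j(y_{j+1}-y_j)^2+\lambda\sum_{j=1}^m\mu_jg(y_j),\qquad c_j,\mu_j>0,
\end{equation}
on $[0,1]^{m+2}$. The constants $c,C>0$, and those implicit in $\asymp$, never depend on the instance, $\eps$ or $\delta$.

\section{Approximation Exponent Theory}\label{sec:theory}
The following object records how the two parts of $F$ are distributed over the levels $t\in[0,1]$ at a stable point.

\begin{definition}
Let $J\ge0$ be a bounded even measurable function on $[0,1]$. Let $\mu$ be a nonzero finite even measure on $\Omega$ that vanishes near $0$ and $1$. The pair $(J,\mu)$ is a \emph{profile} if, for all $\psi,\phi\in H^1_0$,
\begin{align}
2\int J\psi'\,dt+\int g'\psi\,d\mu&=0,\label{bal}\\
Q(\phi):=2\int J\phi'^2\,dt+\int g''\phi^2\,d\mu&\ge0.\label{stab}
\end{align}
Its \emph{ratio} is $\int J\,dt\big/\big(\int J\,dt+\int g\,d\mu\big)$. The \emph{approximation exponent} $\kappa(g)$ is the infimum of the ratios of all profiles.
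\end{definition}

Condition \eqref{bal} says that $2J'=g'\mu$ as distributions. Profiles exist, since any $\mu$ determines $J$ up to a constant, and a large constant gives \eqref{stab}. The exponent is unchanged by scaling $g$ or by an affine change of the interval.

\begin{lemma}\label{lem:main}
Let $g$ be a penalty and $\kappa=\kappa(g)$.
\begin{itemize}
\item[1)] If $f^*\le\eps$ and $\x$ is stable at $\lambda$, then $\lambda p(\x)\le(1-\kappa)\big(F(\x;\lambda)+\eps\big)$.
\item[2)] For every $\theta>\kappa$ there are a string $H$ and a point $\ba\in\Omega^m$ at which $H(0,\cdot,1;1)$ has zero gradient and positive definite Hessian, and
\begin{equation}\label{heavy}
\sum_j\mu_jg(a_j)>(1-\theta)H(0,\ba,1;1).
\end{equation}
\item[3)] If $\phi,\psi\in H_0^1$ satisfy $\phi'^2+\psi'\le A$ almost everywhere and $g''\phi^2+g'\psi\le-2g$ on $\Omega$, then $\kappa\ge1/(1+A)$.
\end{itemize}
\end{lemma}

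\begin{proof}
1) We may assume that $\x$ is not binary. Let $T_e$ be the interval between $\alpha_e$ and $\beta_e$, and put
\[
J(t):=\frac12\sum_ew_e|T_e|\big({\bf1}_{T_e}(t)+{\bf1}_{T_e}(1-t)\big).
\]
For each non-binary $x_i$, let $\mu$ place mass $\lambda d_i/2$ at $x_i$ and the same mass at $1-x_i$. Then $\int J=f(\x)$ and $\int g\,d\mu=\lambda p(\x)$. It suffices to show that $(J+\eps,\mu)$ is a profile, because this gives $f(\x)+\eps\ge\kappa(F(\x;\lambda)+\eps)$.

The added constant does not affect \eqref{bal}. For even $\psi$ both integrals vanish by symmetry. For odd $\psi$, the direction $(\psi(x_i))_i$ moves only non-binary coordinates. The derivative of $F$ along it is therefore zero, and it equals
\[
2\sum_ew_e(\alpha_e-\beta_e)\big(\psi(\alpha_e)-\psi(\beta_e)\big)+\lambda\sum_id_ig'(x_i)\psi(x_i)=2\int J\psi'+\int g'\psi\,d\mu,
\]
where $i$ runs over the non-binary coordinates.

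For \eqref{stab}, first let $\phi$ be even. Take an optimal binary point $\x^*$ and the direction $\big((2x_i^*-1)\phi(x_i)\big)_i$. Along it, the squared derivative of $\alpha_e-\beta_e$ is $(\phi(\alpha_e)-\phi(\beta_e))^2$ if $\x^*$ satisfies $e$, and $(\phi(\alpha_e)+\phi(\beta_e))^2$ otherwise. The latter exceeds the former by at most $4\|\phi\|_\infty^2\le(\int|\phi'|)^2\le\int\phi'^2$. Also $(\phi(\alpha_e)-\phi(\beta_e))^2\le|T_e|\int_{T_e}\phi'^2$ by the Cauchy--Schwarz inequality. Since the second derivative of $F$ is nonnegative,
\[
0\le2\int(J+\eps)\phi'^2+\int g''\phi^2\,d\mu .
\]
A general $\phi$ may be replaced by the even function $\big((\phi(t)^2+\phi(1-t)^2)/2\big)^{1/2}$. This preserves the second integral and does not increase the first.

2) Take a profile with ratio below $\theta$. By \eqref{bal}, $J(t)=J_0+\frac12\int_{(0,t)}g'\,d\mu$ almost everywhere. Partition $(0,1/2)$ into finitely many intervals, each either a single point or of length and $\mu$-mass at most $\zeta$. Move the mass of each interval to one of its points. Do the same symmetrically on $(1/2,1)$, and keep any atom at $1/2$. Call the result $\tilde\mu$, and put $\tilde J(t):=J_0+\gamma+\frac12\int_{(0,t)}g'\,d\tilde\mu$ with $\gamma>0$.

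As $\zeta\to0$, we have $\tilde J\to J+\gamma$ in $L^\infty$. Moreover $\int g''\phi^2d\tilde\mu\to\int g''\phi^2d\mu$ uniformly over the equicontinuous family $\int\phi'^2\le1$. So for small $\gamma$, and then small $\zeta$, the pair $(\tilde J,\tilde\mu)$ is a profile with ratio below $\theta$, with $\tilde J>0$, and with $Q(\phi)\ge\gamma\int\phi'^2$.

Let $a_1<\dots<a_m$ be the atoms of $\tilde\mu$ and $\mu_j$ their masses. Put $a_0=0$ and $a_{m+1}=1$, and let $c_j$ be the value of $\tilde J$ on $(a_j,a_{j+1})$ divided by $a_{j+1}-a_j$. For piecewise linear test functions with nodes $a_j$, the left sides of \eqref{bal} and \eqref{stab} are the gradient and the Hessian of the string at $\ba$. Finally $\sum_jc_j(a_{j+1}-a_j)^2=\int\tilde J$, which gives \eqref{heavy}.

3) Adding \eqref{bal} and \eqref{stab} gives $\int g\,d\mu\le A\int J$ for every profile.
\end{proof}

\begin{theorem}[Exponent Theorem]\label{thm:exponent}
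Let $g$ be a penalty, $\kappa=\kappa(g)$ and $\Lambda>0$.
\begin{itemize}
\item[1)] There is $C$ such that, whenever $f^*\le\eps$, every continuation sequence of mesh $\delta$ satisfies $f(\widehat\x)\le C(\eps+\delta)^{\kappa}$.
\item[2)] For every $\theta\in(\kappa,1)$ there is $c>0$ with the following property. For every small $\eps>0$, some instance with $f^*\le\eps$ has continuation sequences of arbitrarily small mesh that consist of local minimizers and satisfy $f(\widehat\x)\ge c\,\eps^{\theta}$.
\end{itemize}
Thus, in the limit of small mesh, the worst-case error is $\eps^{\kappa(g)+o(1)}$ as $\eps\to0$.
\end{theorem}

\begin{proof}
1) Since $f\le1$, we may assume $\eps+2\delta\le\Lambda$. Let $G(\lambda):=F(\x^k;\lambda)+\eps$, where $k$ is the last index with $\lambda_k\le\lambda$. This function is piecewise linear, its jumps are downward, and $G(\lambda)\le2\eps+2g(1/2)\lambda$. For $\lambda>\delta$ between grid points, Lemma \ref{lem:main} 1) gives
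\[
G'(\lambda)=p(\x^k)\le\frac{(1-\kappa)G(\lambda_k)}{\lambda_k}\le\frac{(1-\kappa)G(\lambda)}{\lambda-\delta}.
\]
Hence $G(\lambda)/(\lambda-\delta)^{1-\kappa}$ is nonincreasing. Comparing its values at $\eps+2\delta$ and $\Lambda$ gives $G(\Lambda)\le C(\eps+\delta)^\kappa$. Now
\[
F(\x^T;\Lambda)=\sum_ew_e\big[(\alpha_e-\beta_e)^2+\Lambda g(\alpha_e)+\Lambda g(\beta_e)\big].
\]
If $\widehat\x$ violates $e$, then $1/2$ lies between $\alpha_e$ and $\beta_e$, and by compactness the bracket is at least a positive constant. Therefore $f(\widehat\x)\le CG(\Lambda)$.

2) The instance is a disjoint union of scaled strings. Each string amplifies an excess of the objective and then passes it to the next. One further component creates the initial excess.

\emph{Step 1: the amplifier.} Take $H$ and $\ba$ from Lemma \ref{lem:main} 2). Let $U\subset\Omega^m$ be a closed ball centered at $\ba$ on which $\ba$ is the only minimizer of $H(0,\cdot,1;1)$. Put
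\[
H_M(\y,v;\lambda):=H(0,\y,v;\lambda)+\lambda Mg(v),\qquad V:=U\times[2/3,1],\qquad E(\lambda):=\min_VH_M(\cdot;\lambda).
\]
We have $E(\lambda)\le H(0,\ba,1;\lambda)$. So, as $M\to\infty$ and $\lambda\to1$, the minimizers over $V$ tend to $(\ba,1)$ and $E(\lambda)\to H(0,\ba,1;1)$. Hence we can fix $M>c_0/g(2/3)$ and $r>1$ with the following property. For $\lambda\in[1,r]$, each minimizer over $V$ is a local minimizer on the whole box and, by \eqref{heavy}, satisfies $\lambda\sum_j\mu_jg(y_j)\ge(1-\theta)E(\lambda)$. The concave function $E$ then obeys $\lambda E'\ge(1-\theta)E$ almost everywhere on $[1,r]$. Consequently
\begin{equation}\label{amplify}
E(r)\ge bE(1),\qquad b:=r^{1-\theta}.
\end{equation}
Let $V':=[0,1]^m\times[2/3,1]$. For $\lambda\ge1$ the minimizers over $V'$ have value at most $c_0$. They therefore have $v>2/3$ and are local minimizers on the whole box.

\emph{Step 2: the initial excess.} With $y_0=0$, consider on $[0,1]^5$ the function
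\[
S(\y;\lambda):=2\sum_{j=0}^4(y_{j+1}-y_j)^2+(y_5-1)^2+\lambda\Big(4\sum_{j=1}^4g(y_j)+M'g(y_5)\Big).
\]
Choose $s_1>0$ so small that $y_j=j/5$ gives $S(\y;s_1)<4/9$. Then choose $M'\ge3$ with $s_1M'g(1/3)>2$. Every global minimizer at $s_1$ has $y_5>2/3$. For $\lambda\ge s_1$ the minimizers over $\{y_5\ge2/3\}$ have value at most $2$, so they have $y_5>2/3$ and are local minimizers. Their value tends to $2$ as $\lambda\to\infty$, whereas $S({\bf0};\lambda)=1$. Fix $s_2>s_1$ at which it exceeds the global minimum by at least $1/2$.

\emph{Step 3: the instance.} Fix a small $\ell\in(0,\Lambda)$. For an integer $K\ge1$ put $\ell_\nu:=\ell r^{\nu-K}$, $0\le\nu\le K$. On disjoint sets of variables, let
\[
F(\cdot;\lambda):=2E(1)\,S(\cdot;s_2\lambda/\ell_0)+\sum_{\nu=0}^Kb^\nu H_M(\cdot;\lambda/\ell_\nu).
\]
For small $\ell$, the coefficient of each $\lambda g(x_i)$ is at least the weight of the terms containing $x_i$. After adding loops, $F$ therefore has the form \eqref{model}. The total weight is $W\asymp\sum_\nu b^\nu/\ell_\nu\asymp r^K$, and the point ${\bf0}$ shows that $f^*\le2E(1)/W$ after normalization. Choose the least $K$ that makes this bound at most $\eps$. Then $r^{-K}\asymp\eps$.

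\emph{Step 4: the sequence.} Take any schedule that contains $s_1\ell_0/s_2$ and all $\ell_\nu$. At each parameter $\lambda$ of the schedule, minimize $F$ globally subject to these restrictions only:
\begin{itemize}
\item the first component lies in $\{y_5\ge2/3\}$ if $s_1\ell_0/s_2\le\lambda<\ell_0$;
\item string $\nu<K$ lies in $V$ if $\ell_\nu\le\lambda<\ell_{\nu+1}$;
\item string $K$ lies in $V'$ if $\lambda\ge\ell_K$.
\end{itemize}
The resulting points are local minimizers by Steps 1 and 2. Whenever the restrictions change, the minimum under the new ones is at most the minimum under the old ones. This follows from Step 2 at $s_1\ell_0/s_2$ and at $\ell_0$, and from \eqref{amplify} at $\ell_1,\dots,\ell_K$. So the points form a continuation sequence. In the output the two ends of string $K$ differ, whence $f(\widehat\x)\ge b^K\min_jc_j/W\asymp r^{-\theta K}\asymp\eps^\theta$.
\end{proof}

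It remains to maximize $\kappa(g)$ over all penalties.

\begin{theorem}[Optimal Penalty Theorem]\label{thm:unique}
Every penalty satisfies $\kappa(g)\le1/2$. Equality holds if and only if $g$ is a positive multiple of $I^2$.
\end{theorem}

\begin{proof}
Let first $g=I^2$, and write $u=\Phi^{-1}$. Then $g'=-2uI$ and $g''=2(u^2-1)$. The functions $\phi=I$ and $\psi=uI$ belong to $H^1_0$, with $\phi'=-u$ and $\psi'=1-u^2$. Thus $\phi'^2+\psi'=1$ and $g''\phi^2+g'\psi=-2g$. Lemma \ref{lem:main} 3) gives $\kappa(I^2)\ge1/2$.

Now let $g$ be arbitrary, and put $h:=\sqrt g$. Let $\chi$ be a continuous even function whose support lies in $[a,1-a]\setminus\{1/2\}$ for some $a\in(0,1/2)$. For $\tau\ge0$ and $\zeta\in(0,a)$ put
\[
\omega(t):=1+\tau\int_0^t\frac{\chi h'}{h^2},\qquad\gamma:=\zeta h'(\zeta),
\]
and define
\[
J:=\omega h+\gamma,\qquad d\mu:=\Big(\frac{\omega}{h}+\frac{\tau\chi}{h^2}\Big)dt\qquad\text{on }[\zeta,1-\zeta].
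\]
Outside this interval let $J:=h(\zeta)+\gamma$ and $\mu:=0$. Both are even, and $2J'=g'\mu$. For small $\tau$, independently of $\zeta$, we have $\omega\ge1/2$ and $\mu\ge0$. Since $h'$ is integrable near $0$, there is a sequence $\zeta\to0$ along which $\gamma\to0$. Along it, the ratio of $(J,\mu)$ tends to
\begin{equation}\label{ratio}
\frac{\int\omega h}{2\int\omega h+\tau\int\chi}.
\end{equation}

To check \eqref{stab}, write $\phi=h\eta$ on $[\zeta,1-\zeta]$. Using $g''/2=h'^2+hh''$, we find that away from $1/2$
\[
\omega h\phi'^2+\frac{g''}{2}\phi^2\Big(\frac\omega h+\frac{\tau\chi}{h^2}\Big)=\omega h^3\eta'^2+(\omega h^2h'\eta^2)'+\tau hh''\chi\eta^2 .
\]
Integrate over $[\zeta,1/2]$ and $[1/2,1-\zeta]$. The boundary term at $\zeta$ is $-h'(\zeta)\phi(\zeta)^2$. It is compensated by $\gamma\int_0^\zeta\phi'^2\ge\gamma\phi(\zeta)^2/\zeta$, and likewise at $1-\zeta$. With $\eta_0:=\eta(1/2)$ and $\Gamma:=2(\omega h^2h')(1/2-)\ge0$, we obtain
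\begin{equation}\label{groundstate}
\frac12Q(\phi)\ge\int_a^{1-a}\omega h^3\eta'^2+\Gamma\eta_0^2+\tau\int hh''\chi\eta^2 .
\end{equation}
For $\tau=0$ the right side is nonnegative, and \eqref{ratio} gives $\kappa(g)\le1/2$.

Put $D:=\int_a^{1-a}\eta'^2$, so that $|\eta-\eta_0|\le\sqrt D$ on $[a,1-a]$. By \eqref{groundstate},
\begin{equation}\label{perturb}
\frac12Q(\phi)\ge cD+\Big(\Gamma+\tau\int hh''\chi\Big)\eta_0^2-C\tau\big(|\eta_0|\sqrt D+D\big),
\end{equation}
with $c,C$ independent of $\zeta$ and of small $\tau$. If $g$ has a corner, choose any $\chi$ with $\int\chi>0$. If $hh''$ is not constant on $(0,1/2)$, it is linearly independent of $1$ there, so we can choose $\chi$ with $\int\chi>0$ and $\int hh''\chi>0$. In either case the coefficient of $\eta_0^2$ in \eqref{perturb} is at least $c'\tau$ for some $c'>0$. The right side is then nonnegative for small $\tau>0$, and \eqref{ratio} gives $\kappa(g)<1/2$.

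So $\kappa(g)=1/2$ forces $h'(1/2)=0$ and $hh''$ constant. The constant is negative, because $h'>0$ on $(0,1/2)$. Scale $g$ so that $hh''=-1$, and put $u:=-h'$. Then $u'=1/h$ and $h=h(1/2)e^{-u^2/2}$. Since $h(0)=0$, we have $u\to-\infty$ as $t\to0$. Integrating $dt=h\,du$ gives $t=\sqrt{2\pi}\,h(1/2)\Phi(u)$. At $t=1/2$ we have $u=0$, so $h(1/2)=1/\sqrt{2\pi}$. Hence $t=\Phi(u)$ and $h=I$.
\end{proof}

\begin{remark}
The loops in Theorem \ref{thm:exponent} 2) are inessential. Take two copies of the instance, and replace the loops at $x_i$ and at its copy $x_i'$ by one term $(x_i-x_i')^2$ of the same total weight. Duplicating the points of the sequence gives a continuation sequence of local minimizers with the same error. The sequence does, however, jump between local minimizers in a way that a gradient method need not imitate. The next section removes this freedom.
\end{remark}

\section{Algorithm and worst-case error}\label{sec:alg}
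Throughout this section $g$ is exact. The update of APPA \cite{LZ} is
\begin{equation}\label{prox}
\x^+\in\operatorname*{argmin}_{\y\in\B}~\lambda p(\y)+\frac1{2\tau}\big\|\y-(\x-\tau\nabla f(\x))\big\|^2 ,
\end{equation}
and its fixed points are called \emph{P-stationary} there. A P-stationary point has no coordinate at a corner of $g$. Its partial derivatives in the non-binary coordinates vanish, and
\begin{equation}\label{kkt}
x_i<1\quad\Longrightarrow\quad\partial_iF(\x;\lambda)\ge0 .
\end{equation}
Algorithm \ref{alg} uses this update with a fixed step size, solves each stage to convergence, and leaves saddle points.

\begin{algorithm}[ht]
\caption{Proximal continuation.}\label{alg}
\textbf{Input} a schedule $(\lambda_k)$, a step size $0<\tau<1/(4\max_id_i)$, and a minimizer $\x=\x^0$ of $f$ on $\B$.

\For{$k=1,\dots,T$}{
(a) Iterate \eqref{prox} with $\lambda=\lambda_k$, and replace $\x$ by the limit.

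(b) If $\x$ is not stable, decrease $F(\cdot;\lambda_k)$ by moving only non-binary coordinates and return to (a). Otherwise set $\x^k=\x$.
}
\textbf{Output} a binary point $\widehat\x$ nearest to $\x^T$.
\end{algorithm}

A \emph{run} is an execution in which all limits exist and all stages end. The limits in (a) are P-stationary. Since $\nabla^2f\preceq4\,{\rm diag}(d_i)$, the update \eqref{prox} does not increase $F$, so every run is a continuation sequence.

If $g$ is piecewise polynomial, every execution is a run. Indeed, for a semialgebraic objective, bounded proximal gradient iterates converge when the fixed step size is below the inverse Lipschitz constant of $\nabla f$ \cite{ABS}. Moreover $F$ takes finitely many values at P-stationary points, by the semialgebraic Sard theorem applied on each face of $\B$.

\subsection{Worst-case analysis}
For a string $H$ put $\E(\lambda):=\min_{\y\in[0,1]^m}H(0,\y,1;\lambda)$. By symmetry, exchanging the end values $0$ and $1$ does not change this minimum. Define
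\[
\widehat\kappa(g):=\inf\big\{\theta:\ \E(r)>r^{1-\theta}\E(1)\text{ for some string and some }r>1\big\}.
\]
Since $\E(r)\le r\E(1)$, we have $\widehat\kappa(g)\ge0$.

\begin{lemma}\label{lem:hat}
1) Every exact penalty satisfies $\widehat\kappa(g)<1/2$.\quad 2) If $g(t)=t(1-t)$, then $\widehat\kappa(g)\le\kappa(g)$.
\end{lemma}

\begin{proof}
1) By exactness, $s_0:=\int_0^{1/2}g^{-1/2}$ is finite. Let $q$ solve $q'=\sqrt{g(q)}$ with $q(0)=1/2$. It increases from $0$ to $1$ on $[-s_0,s_0]$, and we extend it by these constants. The function
\[
L(\zeta):=\int_{\mathbb R} g(q(s))e^{\zeta s}\,ds
\]
is entire, even, nonconstant and of exponential type. A zero-free entire function of exponential type has the form $e^{a+a'\zeta}$, so $L$ has a zero $\zeta_0$, and $\zeta_0\neq0$. Zeros are isolated, so there is $\rho>1$ with $L(\rho\zeta_0)\ne0$. Put $\xi(s):=-{\rm Re}\big(e^{\rho\zeta_0s}/L(\rho\zeta_0)\big)$. Then
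\begin{equation}\label{orth}
\int\xi(s)g(q(s))\,ds=-1,\qquad\int\xi(s)g\big(q(\rho(s-a))\big)\,ds=0\quad\text{for all }a\in\mathbb R.
\end{equation}
For small $\eta\ge0$ let
\[
A_\eta(\lambda):=\min_y\int_{-s_0}^{s_0}(1+\eta\xi)\big(y'^2+\lambda g(y)\big)\,ds,
\]
where $y$ ranges over $H^1$ functions with values in $[0,1]$, $y(-s_0)=0$ and $y(s_0)=1$. Put $\sigma:=2\int_0^1\sqrt g$. The choice $y=q$ gives $A_\eta(1)\le\sigma-2\eta$. On the other hand,
\[
\int\big(y'^2+\rho^2g(y)\big)=\rho\sigma+\int\big(y'-\rho\sqrt{g(y)}\big)^2 .
\]
Hence $A_0(\rho^2)=\rho\sigma$. Its minimizers are the functions $q(\rho(s-a))$ whose transition lies in $[-s_0,s_0]$.

As $\eta\to0$, minimizers $y_\eta$ for $A_\eta(\rho^2)$ form a minimizing family for $A_0(\rho^2)$. Along subsequences they converge to one of these functions, uniformly and weakly in $H^1$. The convergence is strong because the energies converge. By \eqref{orth},
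\[
A_\eta(\rho^2)\ge\rho\sigma+\eta\int\xi\big(y_\eta'^2+\rho^2g(y_\eta)\big)=\rho\sigma+o(\eta).
\]
Thus $A_\eta(\rho^2)>\rho A_\eta(1)$ for some $\eta>0$.

Now replace the measure $(1+\eta\xi)ds$ in the penalty part by point masses on a fine interior grid. Both minima change by $o(1)$, because functions of bounded energy are equicontinuous. Minimizing over the values between grid points leaves a string with $\E(\rho^2)>\rho\,\E(1)$. The inequality is strict, so $\widehat\kappa(g)<1/2$.

2) For $\theta>\kappa(g)$ take the string of Lemma \ref{lem:main} 2). Here $H(0,\cdot,1;\lambda)$ is a quadratic polynomial, strictly convex for $\lambda$ near $1$. So $\ba$ is its unique global minimizer at $\lambda=1$, and \eqref{heavy} reads $\E'(1)>(1-\theta)\E(1)$. Take $r>1$ close to $1$.
\end{proof}

\begin{theorem}\label{thm:forced}
Let $g$ be exact, $\Lambda>0$ and $\theta\in(\widehat\kappa(g),1)$. There is $c>0$ with the following property. For every small $\eps>0$ there is a regular instance without loops, with $O(\eps^{-2})$ variables and $f^*\le\eps$, on which every run of Algorithm \ref{alg} with mesh at most $c\eps$ satisfies
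\[
f(\widehat\x)\ge c\,\eps^\theta .
\]
In particular, for every exact penalty this holds with some $\theta<1/2$.
\end{theorem}

\begin{proof}
We place heavier and heavier strings in series between the constants $1$ and $0$. At suitable values of $\lambda$, moving the transition from one string to the next lowers $F$. Coupling many copies of the chain forces the algorithm to make each move, and the moves are never undone.

\emph{Step 1: two adjacent strings.} Take a string and $r>1$ with $\E(r)>b\,\E(1)$, where $b:=r^{1-\theta}$. Put $\gamma:=(\E(r)-b\,\E(1))/2$ and
\[
\Psi(\y,v,\y'):=H(1,\y,v;r)+bH(v,\y',0;1)+bMg(v).
\]
On $\{v=1\}$ the minimum of $\Psi$ is $b\,\E(1)$. For $v$ near $0$ the first summand alone exceeds $\E(r)-\gamma$. So we can fix $M$ so large that
\begin{equation}\label{chooseM}
\Psi\le b\,\E(1)+\gamma~\Longrightarrow~v\ge\tfrac23,\qquad\text{and}\qquad bM\min_{[2/3,1]}|g'|>2(c_m+bc_0).
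\end{equation}

\emph{Step 2: the instance.} Let $\ell>0$ be a small constant with $1+\ell<r$ and $(1+\ell)\ell\le\Lambda$. Put $\ell_\nu:=\ell r^{\nu-K}$ for $0\le\nu\le K$. A \emph{column} is a path
\[
\text{joint }0,\ \text{string }0,\ \text{joint }1,\ \text{string }1,\ \dots,\ \text{joint }K,\ \text{string }K,\ \text{joint }K+1 .
\]
Joint $0$ is the constant $1$, joint $K+1$ is the constant $0$, and the other joints are variables. String $\nu$ has $m$ interior variables and terms $b^\nu c_j(y_{j+1}-y_j)^2$, and its ends are the adjacent joints. To each variable position $i$ assign an integer $d_i$. It is $\lceil b^\nu\mu_j/\ell_\nu\rceil$ at the $j$th interior position of string $\nu$, and $\lceil b^\nu M/\ell_\nu\rceil$ at joint $\nu$.

Take $N:=\sum_id_i\asymp r^K$ columns, with variables $u_i^z$ for $1\le z\le N$, and set $u_i^0=u_i^{N+1}:=1$. Add the \emph{cross terms} $R_i(u_i^z-u_i^{z+1})^2$ for $0\le z\le N$, where $R_i$ is chosen so that $u_i^z$ has degree $d_i$. For small $\ell$ we have $R_i\ge cb^\nu/\ell$ at string $\nu$ and joint $\nu$, with $c$ independent of $\ell$.

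The total weight lies between $N^2/2$ and $N^2$. The point ${\bf0}$ violates weight $Nc_0+2\sum_iR_i\le N(c_0+1)$. Thus $f^*\le2(c_0+1)/N$ after normalization. Choose the least $K$ that makes this bound at most $\eps$. Then $r^{-K}\asymp\eps$, and a schedule of mesh at most $\ell\ell_1\asymp\eps$ meets each of the disjoint intervals $[\ell_\nu,(1+\ell)\ell_\nu]$, $1\le\nu\le K$. We continue with the unnormalized weights, and call a joint \emph{raised} if it equals $1$ in all columns.

\emph{Step 3: the next joint is forced up.} Let $1\le\nu\le K$ and $\lambda\in[\ell_\nu,(1+\ell)\ell_\nu]$. We claim that if a point satisfies \eqref{kkt} and joint $\nu-1$ is raised, then joint $\nu$ is raised. In this step $C$ is independent of $\ell$, $K$ and $\nu$.

Let $\bu^z$ be the part of column $z$ strictly between joints $\nu-1$ and $\nu+1$. When these two joints equal $1$ and $0$, the column terms and penalties involving $\bu^z$ sum to $b^{\nu-1}\Psi(\bu^z)$, up to an error of at most $C\ell b^{\nu-1}$ in each penalty coefficient. Choose $\y^0\in[0,1]^{2m+1}$ with $\Psi(\y^0)=b\,\E(1)$. Form the coordinatewise running minimum
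\[
\y^z:=\min\{\y^{z-1},\bu^z\},\qquad\Delta^z:=\y^{z-1}-\y^z\ge0,\qquad1\le z\le N+1 .
\]
Then $\Delta^{N+1}=0$ and $\sum_z\Delta_i^z\le1$.

Suppose $\Delta_i^z>0$. Then $y_i^z=u_i^z<1$, so $\partial F/\partial u_i^z\ge0$ by \eqref{kkt}. This derivative can only increase when a neighbour of $u_i^z$ is lowered. Lower the neighbours to their $\y$-values, and lower joint $\nu+1$ to $0$. With $\rho_i:=R_i/b^{\nu-1}\ge c/\ell$, we obtain
\[
\partial_i\Psi(\y^z)+C\ell\ge2\rho_i\big(\Delta_i^z-\Delta_i^{z+1}\big).
\]
Multiplying by $\Delta_i^z$ and using $2s(s-s')\ge s^2-s'^2$ gives
\begin{equation}\label{telescope}
\big(\partial_i\Psi(\y^z)+C\ell\big)\Delta_i^z\ge\rho_i\big((\Delta_i^z)^2-(\Delta_i^{z+1})^2\big).
\end{equation}
This also holds when $\Delta_i^z=0$, with the left side read as zero. Since $\nabla\Psi$ is bounded, summing \eqref{telescope} from any $z$ to $N$ shows that $\Delta_i^z\le C\sqrt\ell$. Summing over all $i$ and $z$ shows that
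\[
\sum_{z=1}^N\sum_i\partial_i\Psi(\y^z)\Delta_i^z\ge-C\ell .
\]
The left side is a Riemann sum along a monotone polygon with steps at most $C\sqrt\ell$. The function $\Psi$ is a quadratic plus multiples of $g$ in single coordinates, and $g'$ is piecewise continuous on $[0,1]$. So the sum equals $\Psi(\y^0)-\Psi(\y^N)+o(1)$ as $\ell\to0$, uniformly over all such polygons. For small $\ell$ it follows that $\Psi(\y^N)\le b\,\E(1)+\gamma$. By \eqref{chooseM}, joint $\nu$ is at least $2/3$ in every column.

Consider a column in which joint $\nu$ is smallest. The cross terms contribute at most $0$ to the partial derivative of $F$ there. The two column terms contribute at most $2b^{\nu-1}(c_m+bc_0)$, and the penalty at most $-b^\nu M\min_{[2/3,1]}|g'|$. The total is negative by \eqref{chooseM}. By \eqref{kkt} this variable equals $1$, which proves the claim.

\emph{Step 4: a raised joint stays raised.} Suppose that joint $\nu$ is raised and $\lambda\ge\ell_\nu$, and let $x_i$ be one of its variables. Step (b) does not move $x_i$. Its cross terms vanish, so $0\le\partial_if\le2b^{\nu-1}(c_m+bc_0)$. For small $\ell$ this gives $t_0:=1-\tau\partial_if\in[2/3,1]$.

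The update \eqref{prox} minimizes $\lambda d_ig(t)+(t-t_0)^2/(2\tau)$. A minimizer lies in $[t_0,1]$: any $t\in[1-t_0,t_0)$ is worse than $t_0$, and any $t<1-t_0$ is worse than $1-t$. On $[t_0,1]$ the derivative is at most $\lambda d_ig'(t)+\partial_if$, which is negative by \eqref{chooseM}. Hence $x_i^+=1$.

By Steps 3 and 4 and induction on $\nu$, joint $K$ is raised at the end of the run. Every column of the output then violates a term of string $K$. After normalization,
\[
f(\widehat\x)\ge b^K\min_jc_j/N\asymp r^{-\theta K}\asymp\eps^\theta .
\]

\emph{Step 5: regularity.} Replace each variable of degree $d$ by $d$ clones. Replace each term by the terms between all pairs of clones of its two ends, dividing its weight equally; a constant has one clone. There are now $N^2=O(\eps^{-2})$ variables, all of degree $1$. The total weight and the value at ${\bf0}$ are unchanged.

Given a point of the new instance, assign to each original variable the value of its smallest clone. The original partial derivative is at least $d$ times the partial derivative at that clone. So \eqref{kkt} passes to the original instance, and Step 3 applies. Step 4 applies to each clone, with $d_i$ and the bound on $\partial_if$ both divided by $d$. Finally, the value of a binary point is the average of the original values obtained by choosing one clone of each variable uniformly and independently. The lower bound therefore persists.
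\end{proof}

\begin{theorem}\label{thm:quadratic}
Let $g(t)=t(1-t)$, and let $a=1.5088\ldots$ be the positive root of $a\arsinh a=\sqrt{1+a^2}$. In the limit of small mesh, the worst-case error of Algorithm \ref{alg} over instances with $f^*\le\eps$ is
\[
\eps^{1/a^2+o(1)}=\eps^{0.4392\ldots+o(1)} .
\]
This holds for every rule used in step (b), and also if only regular instances are allowed.
\end{theorem}

\begin{proof}
Example \ref{ex:quad} below shows that $\kappa(g)=1/a^2$. The upper bound is Theorem \ref{thm:exponent} 1). The lower bound follows from Lemma \ref{lem:hat} 2) and Theorem \ref{thm:forced}.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:forced} uses neither the initial point nor the stability of the iterates. So the lower bound also holds from an arbitrary start and with step (b) omitted, and random restarts do not help. The hard instances are minimum $s$--$t$ cut problems, so the loss is caused by the method and not by computational hardness.
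\end{remark}

\section{Exponents of particular penalties}\label{sec:examples}

\begin{example}[Quadratic penalty]\label{ex:quad}
Let $a$ be as in Theorem \ref{thm:quadratic}; its reciprocal $0.6627\ldots$ is the Laplace limit. After an affine change of variable and a scaling, $g(s)=a^2-s^2$ on $[-a,a]$. Put $A:=\arsinh s$ and $\phi_0:=\sqrt{1+s^2}-sA$. Then $\phi_0'=-A$, and $\phi_0$ is positive on $(-a,a)$ and vanishes at $\pm a$. Take
\[
\phi:=a\phi_0,\qquad\psi:=\frac{g-\phi^2}{s}=-s+a^2\big(2A\sqrt{1+s^2}-s-sA^2\big).
\]
Both vanish at $\pm a$, and $g''\phi^2+g'\psi=-2g$. Since $\psi'=a^2(1-A^2)-1$, we have $\phi'^2+\psi'=a^2-1$. Lemma \ref{lem:main} 3) gives $\kappa\ge1/a^2$.

Conversely, let $J:=(1+s^2)^{-1/2}$ and $d\mu:=J^3ds$. Then $2J'=g'J^3$ and $(J\phi_0')'+J^3\phi_0=0$. As $\phi_0>0$, zero is the lowest Dirichlet eigenvalue of $Q$, so \eqref{stab} holds. Moreover
\[
\int J\,ds=2\arsinh a,\qquad\int J\,ds+\int g\,d\mu=(1+a^2)\int J^3ds=2a\sqrt{1+a^2},
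\]
and the ratio is $1/a^2$. To make $\mu$ vanish near the ends, restrict it to $|s|\le a'<a$ and continue $J$ as a constant outside. This preserves \eqref{bal} and only increases $Q$. Letting $a'\to a$ gives $\kappa=1/a^2$.
\end{example}

\begin{example}[Piecewise cubic penalty]
On $[0,1/2]$ we have $g=1-y^3$, where $y:=1-t$. Take $\phi:=t(11-6t)/5$ and $\psi:=-2t(1-2t)$ there, and extend them as an even and an odd function. The function $\phi'^2+\psi'=(11-12t)^2/25-2+8t$ is convex on $[0,1/2]$, with end values $71/25$ and $3$. Also
\[
-\tfrac12\big(g''\phi^2+g'\psi\big)-g=t^2\Big(\tfrac{108}{25}y^3+\tfrac65y^2+y-1\Big)\ge0\qquad\text{for }y\ge\tfrac12 .
\]
Hence $\kappa\ge1/4$.

For the upper bound put unit masses at $s<1/2$ and $1-s$, and let $J:=3s(1-s)+\frac32(1-s)^2{\bf1}_{(s,1-s)}$. Then \eqref{bal} holds. Condition \eqref{stab} follows from $g''(s)=-6(1-s)$ and $\int_0^s\phi'^2\ge\phi(s)^2/s$, together with their mirror images. As $s\to1/2$, we have $\int J\to3/4$ and $\int g\,d\mu\to7/4$. Hence $\kappa\le3/10$.

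With the penalty of \cite{LZ}, Algorithm \ref{alg} therefore achieves $O(\eps^{1/4})$ at mesh $\eps$. By Theorem \ref{thm:forced}, it does not achieve $O(\sqrt\eps)$ in the limit of small mesh.
\end{example}

\begin{example}[$\ell_q$-box penalty]
For $q>2$, a unit mass at $1/2$ with $J=0$ is a profile, so $\kappa=0$. This reflects the fractional local minimizer noticed in \cite{LZ}. For $q=1$, take unit masses at $s$ and $1-s$ with $J={\bf1}_{(s,1-s)}$. Letting $s\to1/2$ again gives $\kappa=0$.
\end{example}

\begin{example}[Nearly optimal exact penalties]
For $\eta>0$ the penalty $g_\eta:=I^2+\eta\,t(1-t)$ is exact. Let $u=\Phi^{-1}$. The function $(t-\frac12)uI$ is nonnegative and exceeds $t(1-t)$ near both ends. So there is $A>0$ with $AI^2+(t-\frac12)uI\ge t(1-t)$. For $\phi:=\sqrt{1+A\eta}\,I$ and $\psi:=(1+A\eta)uI$ we have $\phi'^2+\psi'=1+A\eta$ and
\[
-\tfrac12\big(g_\eta''\phi^2+g_\eta'\psi\big)=(1+A\eta)\big((1+\eta)I^2+\eta(t-\tfrac12)uI\big)\ge g_\eta .
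\]
Thus $\kappa(g_\eta)\ge1/(2+A\eta)$. Among exact penalties the supremum of $\kappa$ is $1/2$, and by Theorem \ref{thm:unique} it is not attained.
\end{example}

\section{Conclusion}\label{sec:end}
Penalties with the same global minimizers can give continuation guarantees that differ by a power of the optimal value. The exponent $\kappa(g)$ measures this difference exactly, and it singles out $I^2$ as the only optimal penalty. Exactness always costs a power, even for the proximal gradient method, although that power can be made arbitrarily small.

Two questions remain open. For exact penalties other than $t(1-t)$, we have located the exponent of Algorithm \ref{alg} only in the interval $[\kappa(g),\widehat\kappa(g)]\subset[0,1/2)$. For penalties that are not exact, such as the quartic, our lower bound concerns unrestricted local solvers, and we do not know whether gradient descent attains it.

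\end{document}
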